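# Breadth First Augmentation of Balanced Flows Is Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract:** Edmonds and Karp showed that breadth first search makes the augmenting path method for ordinary flows polynomial. We show that this fails for the breadth first balanced network search of Kocay and Stone, in the version of Fremuth-Paeger and Jungnickel. On networks with $n$ nodes, integral capacities and no multiple arcs, the worst-case number of augmentations is $2^{\Theta(n)}$. The upper bound is independent of the capacities and of the order in which arcs are examined. The lower bound holds, for suitable fixed incidence lists, for capacitated $b$-matching in graphs of bounded degree which become bipartite when one edge is deleted. A second family of networks needs $2^{\Omega(\sqrt n)}$ augmentations for every order of the arcs.

**Keywords:** balanced flow networks; skew-symmetric graphs; capacitated matching problems; breadth first search; blossoms; worst-case analysis

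## 1. INTRODUCTION

A capacitated matching problem can be solved by augmenting a balanced flow along complementary pairs of paths. Kocay and Stone [8] find these paths by a breadth first search which shrinks blossoms. Fremuth-Paeger and Jungnickel [5] refined this **balanced network search** (BNS) so that one call takes almost linear time. By the **Kocay/Stone algorithm** we mean their version, that is, Procedures 4, 5 and 7 of [5].

For ordinary flows, breadth first search leads to $O(nm)$ augmentations on a network with $n$ nodes and $m$ arcs [3]. The same bound holds for balanced flows if shortest valid paths are used [6, 7], but the known procedures for finding them are more involved. An example in [5, Section 17] shows that the breadth first BNS can miss the shortest valid path. We ask whether this matters: *Is the number of augmentations polynomial nevertheless?*

To our knowledge, the only bound available so far is the flow value. We prove the following results, under the conventions of Section 2.

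**Theorem 1.1.** *On a balanced network with $n$ nodes and integral capacities, the Kocay/Stone algorithm performs at most $2^{7n}$ augmentations. The initial balanced flow is arbitrary, and the order of the incidence lists may change from one search to the next.*

**Theorem 1.2.** *For every $k\ge2$, there are a capacitated $b$-matching problem and fixed incidence lists for its network such that the algorithm, started with the zero flow, performs at least $2^{k+1}-3$ augmentations. The graph is simple, has $O(k)$ vertices and bounded degree, and becomes bipartite when one edge is deleted. All numbers have $O(k)$ bits.*

**Theorem 1.3.** *For every $k\ge 2$, there is a balanced network with $O(k^2)$ nodes and arcs, and capacities of $O(k)$ bits, on which the algorithm, started with the zero flow, performs at least $2^{k+1}-3$ augmentations, however the incidence lists are ordered in each search.*

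Hence, the worst case is $2^{\Theta(n)}$, and randomizing the incidence lists does not make the algorithm polynomial. The paths counted in Theorem 1.2 exceed the minimum length by no more than an additive constant.

The closest earlier result that we know is due to Dean, Goemans and Immorlica [2]. They showed that *depth first* augmentation of ordinary flows terminates for arbitrary capacities, although not necessarily in polynomial time. The idea of making every level of a network repeat the work of the next one is familiar from Zadeh's examples for minimum cost flows [9]. In our networks, the repetition is caused by the shrinking of blossoms.

## 2. THE BREADTH FIRST BNS

In a **balanced network**, nodes and arcs come in complementary pairs. The complement of an arc $a=uv$ is an arc $a'=v'u'$ of the same integral capacity. The sink $t$ is the complement of the source $s$. A **balanced flow** is an integral flow with $f(a)=f(a')$.

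Every arc $a$ has a reverse arc $\bar a$, and $rescap$ denotes residual capacity. We assume that at most two arcs, reverse arcs included, lead from any node to any other. This holds if the network has no multiple arcs. An arc is **residual** if $rescap(a)\ge1$, **thin** if $rescap(a)=1$, and **thick** if $rescap(a)\ge2$.

The capacity $\epsilon$ of a path $p$ is the minimum of $rescap(a)$ over its arcs, where $\lfloor rescap(a)/2\rfloor$ is taken if $a'$ is also on $p$. The path is **valid** if $\epsilon>0$. An augmentation pushes $\epsilon$ units along a valid $st$-path $p$ and along its complement $p'$.

We recall what the BNS does, omitting its data structures. Every node enters a first-in first-out queue when it is **labeled**. Initially, only $s$ is labeled. A node $u$ taken from the queue is **expanded**: the residual arcs $a=uv$ are examined in the order of the incidence list of $u$.

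- If neither $v$ nor $v'$ is labeled, then $v$ is labeled, $prop[v]:=a$, and a **bud** $\{v,v'\}$ with base $v$ is created.
- If $v'$ is labeled, $prop[u]\ne\bar a$ and $prop[u']\ne a'$, then the search **shrinks at** $a$.
- Otherwise, $a$ is ignored.

The props connect the buds to a tree with root $\{s,t\}$. This tree is partitioned into subtrees called **blossoms**. A new bud is a blossom by itself, and the base of a blossom is the base of its topmost bud.

To shrink at $a=uv$, one climbs from the blossoms of $u$ and $v'$ to their nearest common ancestor. One then climbs further as long as the current base has a thick prop. All blossoms visited are merged into one **proper** blossom. For each of their bases $x$, the node $x'$ is labeled if it was not labeled before. It receives $petal[x']:=a'$ if $x$ lies on the branch of $u$ strictly below the common ancestor, and $petal[x']:=a$ otherwise.

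Thus, all nodes of a proper blossom are labeled, and its base either is $s$ or has a thin prop. The augmenting path is $path(s,t)$, where $path(x,x)=(x)$ and otherwise

$$
path(x,y)=\begin{cases}path(x,u)\circ uy&\text{if }prop[y]=uy,\\ path(x,u)\circ uv\circ[path(y',v')]'&\text{if }petal[y]=uv.\end{cases}
$$

The recursion is well defined and gives a valid path from $s$ to every labeled node; see [4] and [5, Theorem 17.1]. Induction on the recursion shows that $path(s,y)=path(s,x)\circ path(x,y)$ whenever $path(x,y)$ is called. Props and petals are never changed during a search, so the augmenting path is determined once $t$ is labeled.

## 3. AN UPPER BOUND

We associate a vector with every balanced flow and show that it decreases lexicographically.

Let $\varphi(v)$ be the distance from $s$ to $v$ along thick arcs, possibly $\infty$, and put $\Phi_j=\varphi^{-1}(j)$. Put $\psi(s)=\psi(t)=-1$. For every other node $v$, let $\psi(v)$ be the least $j$ such that a residual arc leads from $\Phi_j$ to $v$ or to $v'$, and $\infty$ if there is none. Put $\Psi_j=\psi^{-1}(j)$.

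Let $E_j$ be the set of all arcs $xy$ with $\varphi(x)=j<\varphi(y)$. With $c(a)=\min\{2,rescap(a)\}$, define

$$
w_j=\sum\{\,c(xy): xy\in E_j,\ \psi(y)\ge j-1\,\},\qquad 0\le j<n .
$$

Given $\Phi_0,\dots,\Phi_j$ and $\Psi_{-1},\dots,\Psi_{j-1}$, the values of $c$ on $E_j$ determine $\Phi_{j+1}$, $\Psi_j$ and $w_j$.

Consider a successful search, and stop it just before the shrinking operation which labels $t$. Let $a^*=uv$ be the arc of this operation. Define the **generation** of a node by $\theta(s)=0$, and $\theta(y)=\theta(x)+1$ if $y$ was labeled during the expansion of $x$. Unlabeled nodes have generation $\infty$.

Nodes are labeled and expanded in order of nondecreasing generation. Put $T=\theta(u)$. Then, all nodes of generation less than $T$ have been expanded completely.

**Lemma 3.1.** *Let $a=xy$ be residual with $\theta(x)<T$. Then, $\min\{\theta(y),\theta(y')\}\le\theta(x)+1$. Moreover, $\theta(y)\le\theta(x)+1$ unless $a$ is thin and $prop[x']=a'$. Consequently,*

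$$\varphi(y)\le T\quad\Longrightarrow\quad\theta(y)\le\varphi(y).\tag{1}$$

*Proof.* After $a$ has been examined, one of $y,y'$ is labeled. The node $y$ itself is labeled if $y'$ was unlabeled, if the search shrinks at $a$, or if $prop[x]=\bar a$.

In the remaining case, $prop[x']=a'$. Then, $x$ and $x'$ are both labeled and lie in a proper blossom. If $a$ is thick, $x'$ is not the base, so the blossom also contains $y'$ and $y$. Assertion (1) follows by induction along a shortest thick path. ■

Let $R$ be the set of bases of those buds which are connected to the root by thick props only, including $s$. A shrinking operation which involves such a bud climbs to the root and labels $t$. Hence, no node of the complementary set $R'$ is labeled.

It follows that, for $x\in R$, $path(s,x)$ consists of $\theta(x)$ thick props. Since $\theta(x)\le T+1$, (1) gives

$$\theta(x)=\varphi(x)\quad\text{for }x\in R.\tag{2}$$

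The other buds split into subtrees $Z_e$, one below each thin prop $e$ which starts in $R$. We regard $Z_e$ as a self-complementary node set. Every proper blossom lies in a single $Z_e$.

**Lemma 3.2.** *If $x\in Z_e$ is labeled, then $path(s,x)$ consists of thick props within $R$, the arc $e$, and a path within $Z_e$.*

*Proof.* We use induction on the order of labeling. The step is clear if $x$ has a prop. If $petal[x]=yz$, then $y$ and $z'$ were labeled earlier and lie in the blossom of $x$, hence in $Z_e$. The path $path(x',z')$ is a final segment of $path(s,z')$ which starts in $Z_e$. So this path and its complement stay in $Z_e$. ■

**Lemma 3.3.** *Every augmentation decreases $(w_0,\dots,w_{n-1})$ lexicographically.*

*Proof.* The augmenting path is $p=path(s,u)\circ a^*\circ[path(s,v')]'$. Call the nodes and arcs of $p$ and $p'$ *used*. By Lemma 3.2, the following hold:

- Every used node lies in $R$, in $R'$, or in $Z_e$ for a used thin prop $e$.
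- Every used arc ending in $R$ is a thick prop between two nodes of $R$.
- Every used arc starting in $R$ is a prop, $a^*$ or $(a^*)'$, and its reverse arc is not used.

Call a used arc *critical* if it starts in $R$ and its $c$-value decreases in the augmentation. If $u$ or $v'$ is outside $R$, some thin prop is critical. Otherwise, consider an arc which determines the capacity of $p$. It is saturated or changes from thick to thin, and it or its complement starts in $R$. So a critical arc exists in either case.

Choose a critical arc $xy$ for which $i=\theta(x)=\varphi(x)$ is minimum. We have $i\le T$. Indeed, all props and $a^*$ start in a generation at most $T$, and if $u,v'\in R$, then $a^*$ is critical whenever $(a^*)'$ is.

Let $z\notin R$ be a used node. Then, $z$ is unlabeled or lies below a critical thin prop. By the choice of $i$ and by (1),

$$\theta(z)>i\quad\text{and}\quad\varphi(z)>i.\tag{3}$$

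Consider an arc of $E_j$, $j\le i$, whose residual capacity changes. By (3), it starts in $R$. It is not the reverse of a used arc, since by (2) it would then lead from $\Phi_j$ to $\Phi_{j-1}$. So it is used. Hence, $c$ is unchanged on $E_0,\dots,E_{i-1}$ and does not increase on $E_i$. In particular, $w_0,\dots,w_{i-1}$ and the range of summation of $w_i$ are unchanged.

It remains to show that $xy$ belongs to this range. If $xy$ is a prop, then $\theta(y)=i+1$. Otherwise, $y\notin R$ and (3) applies. In both cases, $\theta(y)>i$, and so $\varphi(y)>i$ by (1).

Suppose that $\psi(y)\le i-2$. Then, one of $y,y'$ has generation at most $i-1$. This follows from Lemma 3.1, or is trivial if $y=t$. The node in question must be $y'$. Apply Lemma 3.1 to the arc $y'x'$. Since $x'\in R'$ is unlabeled, we obtain $prop[y]=xy$. But then $y$ was labeled before $y'$, which contradicts $\theta(y')<\theta(y)$. ■

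*Proof of Theorem 1.1.* Every residual arc counted in $w_j$ ends in $\Psi_{j-1}\cup\Psi_j$. Therefore,

$$w_j\le4|\Phi_j|\,(|\Psi_{j-1}|+|\Psi_j|)\le(|\Phi_j|+|\Psi_{j-1}|+|\Psi_j|)^2 .$$

So the integers $g_j=\lceil\sqrt{w_j}\,\rceil$ have sum at most $3n$. There are $\binom{4n}{n}\le2^{4n}$ such sequences, and a given $g_j$ admits at most $2^{g_j}$ values of $w_j$. Thus, at most $2^{7n}$ vectors are possible, and none occurs twice by Lemma 3.3. ■

## 4. NETWORKS WITH A SINGLE BRIDGE

For the lower bounds, we modify the usual doubling of an ordinary network [7, Section 2]. Let $D$ be a capacitated digraph with source $s$ and nodes $\omega,u_1,u_2$, where $\omega u_1$ and $\omega u_2$ are the only arcs incident with $u_1$ or $u_2$. The balanced network $N(D)$ consists of $D$, a disjoint complementary copy $D'$, and the **bridge arcs** $u_1u_2'$ and $u_2u_1'$.

For a balanced flow $f$, let $D_f$ be the digraph of residual arcs between nodes of $D$. We assume:

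**(H1)** The bridge arcs are residual. All nodes of $D_f$ are reachable from $s$, and $u_1,u_2$ are farther from $s$ than all other nodes.

The BNS then begins with an ordinary breadth first search of $D_f$, whose props form a spanning tree. Let $P$ be the tree path from $s$ to $\omega$. The **cost** of a walk in $D_f$ is the number of its non-tree arcs. We also assume:

**(H2)** The thin arcs of $P$ form one nonempty subpath, whose inner nodes have outdegree one in $D_f$.

Let $q$ be the last node of this subpath. A **partner** is an $s\omega$-path in $D_f$ which avoids $prop[q]$.

**Lemma 4.1.** *Assume (H1) and (H2), and that a partner exists. Then, up to exchanging $u_1$ and $u_2$,*

$$path(s,t)=P\circ(\omega,u_1,u_2',\omega')\circ Q',$$

*where $Q$ is a partner of minimum cost. The augmentation sends one unit along $P$ and one unit along $Q$.*

*Proof.* Let $W$ be the subtree with root $q$, and put $P^*=P\circ(\omega,u_1,u_2',\omega')$. The first shrinking operation occurs at a bridge arc, say at $u_1u_2'$, when all nodes of $D$ are labeled. It climbs along $P$ and stops at $q$.

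Give stage $0$ to the nodes labeled by this operation. Give stage $i+1$ to the nodes labeled during the expansion of a node of stage $i$. The stages are expanded in increasing order. Arcs incident with $u_1,u_2,u_1',u_2'$ now lie within the blossom and can be neglected.

We claim that the following hold until $t$ is labeled:

- There is one proper blossom. Its nodes in $D$ form a subtree $B$ of $W$ with root $q$.
- If $x\in B\setminus\{u_1,u_2\}$ and $x'$ has stage $i$, then $path(s,x')=P^*\circ Q_x'$ for an $x\omega$-walk $Q_x$ of cost $i$ whose nodes lie in $W$.

This is true at stage $0$. The expansion of a node $x'$ of stage $i$ examines $x'y'$ for every arc $yx$ of $D_f$. Nothing changes if $y\in B$ or $yx=prop[q]$. Otherwise, $yx$ is a non-tree arc, and the search shrinks.

If $y\in W$, then $y$ and all its ancestors in $W\setminus B$ join $B$. For each such node $z$, we have $petal[z']=x'y'$. So $Q_z$ consists of the tree path from $z$ to $y$, the arc $yx$, and $Q_x$. This preserves the claim.

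If $y\notin W$, then by (H2) the nearest common ancestor of $y$ and $q$ precedes all thin arcs of $P$. So the operation climbs to $s$ and labels $t$. We obtain $path(s,t)=P^*\circ Q'$, where $Q$ consists of the tree path to $y$, the arc $yx$, and $Q_x$. This walk avoids $prop[q]$ and has cost $i+1$.

Now take any partner, of cost $\kappa$ say, and let $yx$ be its last arc entering $W$. This is a non-tree arc. Follow the partner backward from $\omega$ to $x$, supposing that $t$ is not labeled first. A tree arc does not increase the stage of the complementary node, since $B$ is closed under taking ancestors in $W$. A non-tree arc increases the stage by at most one. So $x'$ has stage at most $\kappa-1$, and its expansion labels $t$.

In any case, $t$ is labeled from a stage at most $\kappa-1$, and $Q$ has cost at most $\kappa$. Since every cycle has positive cost, the cheapest walk $Q$ is a path.

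By (H2), $Q$ avoids all thin arcs of $P$. Hence, the augmenting path has capacity one. ■

Thus, one half of the augmenting path minimizes length, while the other half minimizes the number of non-tree arcs. The second half may run backward through thin arcs and make them available again.

## 5. VALVES AND SWITCHES

We build $D$ from **junctions** which are joined by internally disjoint **links** of two kinds.

A **valve** $XY$ of length $\ell\ge1$ is a directed path $X=z_0,z_1,\dots,z_h=Y$ with $h=12\ell$, together with three **feedback arcs** from $Y$ to $z_{h-3}$, $z_{h-5}$ and $z_{h-7}$. All these arcs have a large capacity $U$.

A **switch** $XY$ is a path of twelve arcs of capacity one. It is **on** if these arcs are residual from $X$ to $Y$, and **off** if they are residual from $Y$ to $X$. We choose its initial state by orienting the path. A switch has length one.

The source is joined to a junction $S_1$ by one arc. From one junction, a directed path called the **tail** leads to $\omega$. Its length is odd and exceeds the number of nodes outside it. All arcs outside the switches, including the bridge arcs, have capacity $U$.

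The **skeleton** is the digraph on the junctions formed by the valves and by the switches which are on. Let $\sigma(X)$ be the distance from $S_1$ to $X$ in the skeleton. A link $XY$ of the skeleton is **tight** if its length equals $\sigma(Y)-\sigma(X)$.

**Lemma 5.1.** *Suppose that all arcs of capacity $U$ are thick, that no feedback arc carries flow, that every switch is on or off, and that*

$$\sigma(X)\le\sigma(Y)<\infty\quad\text{for every link }XY,\text{ including the switches which are off.}\tag{4}$$

*Then, (H1) holds, and the tree path to each junction traverses tight links only. Furthermore:*

(a) *Traversing a tight link $XY$ costs $0$ if it contains $prop[Y]$, and $1$ otherwise.*

(b) *Traversing a switch which is off costs $1$.*

(c) *Traversing a valve which is not tight, or traversing any valve backward, costs at least $3$.*

*Proof.* Let $\Delta$ denote distance from $S_1$ in $D_f$. A path between junctions is a sequence of traversals of links. By (4), backward traversals neither shorten distances nor occur on shortest paths. So $\Delta(X)=12\sigma(X)$ for every junction, and shortest paths to junctions use tight links only. The length of the tail gives (H1).

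An inner node of a switch has only one entering residual arc, which is therefore its prop. In a tight valve, $\Delta(z_i)=\Delta(X)+i$, so the prop of each inner node $z_i$ is $z_{i-1}z_i$. This proves (a) and (b).

If a valve is not tight, then $\Delta(X)+h\ge\Delta(Y)+12$. For $i\in\{h-3,h-5,h-7\}$, we obtain

$$\Delta(z_{i-1})\ge\min\{\Delta(X)+h-8,\ \Delta(Y)+1\}=\Delta(Y)+1\ge\Delta(z_i).$$

These three arcs $z_{i-1}z_i$ are non-tree arcs, and a forward traversal uses all of them.

A backward traversal of a valve ends with $z_3,z_2,z_1,z_0$. For $i\le3$, reaching $z_i$ from $Y$ within the valve takes at least $h-6-i\ge i$ arcs. By (4), $\Delta(z_i)=\Delta(X)+i$. So the last three arcs of the traversal are non-tree arcs. ■

The lemma holds whether or not earlier augmentations have made reverse arcs along the valves residual. Hence, we only have to keep track of the switches.

## 6. A BINARY COUNTER

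Fix $k\ge2$ and $\delta\in\{0,1\}$, and put

$$K=1+\delta k,\qquad L=4K+3,\qquad U=2^{k+2}.$$

The case $\delta=0$ will give Theorem 1.2, and $\delta=1$ will give Theorem 1.3.

The digraph $D(k,\delta)$ has junctions $S_j,H_j,M_j$ for $1\le j\le k+1$, and $A_j,B_j,C_j$ for $1\le j\le k$. The tail starts at $M_{k+1}$. The links are listed in Table I. There are $O(kL)$ nodes and arcs.

For computing distances, we use the reference values

$$\nu(S_j)=(j-1)L,\qquad \nu(H_j)=jL,\qquad \nu(M_j)=(j+3)L,$$

$$\nu(A_j)=jL+1,\qquad \nu(B_j)=jL+2K+1,\qquad \nu(C_j)=jL+2K+2 .$$

The **gain** of a link $XY$ is $\nu(Y)-\nu(X)$ minus its length. The **lead** $\lambda(X)=\nu(X)-\sigma(X)$ is then the maximum total gain of a skeleton path from $S_1$ to $X$.

**TABLE I. The links of $D(k,\delta)$, where $1\le j\le k$ unless stated otherwise**

| Link | Kind | Length | Gain |
|---|---|---|---|
| $S_jS_{j+1}$, $M_jM_{j+1}$ | valve | $L$ | $0$ |
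| $S_jH_j$ ($j\le k+1$) | valve | $L$ | $0$ |
| $H_jA_j$, $B_jC_j$ | valve | $1$ | $0$ |
| $A_jB_j$ | valve | $2K$ | $0$ |
| $H_jM_j$ | valve | $3L$ | $0$ |
| $C_jM_j$ | valve | $3L-K-2-\delta j$ | $\delta j-K$ |
| $C_jM_{j-1}$ ($j\ge2$, only if $\delta=0$) | valve | $11$ | $-1$ |
| $H_{k+1}M_{k+1}$ | valve | $3L+2K+2$ | $-2K-2$ |
| $\alpha_j=A_jH_{j+1}$ | switch | $1$ | $4K+1$ |
| $\beta_j=H_jB_j$ | switch | $1$ | $2K$ |
| $\gamma_j=C_jH_{j+1}$ ($j<k$) | switch | $1$ | $2K$ |

Initially, $\alpha_1$ and $\beta_1$ are on, and all other switches are off. If $\delta=1$, the incidence lists are arbitrary in every search. If $\delta=0$, we require:

**(O)** At $S_j$, the first arc of $S_jS_{j+1}$ precedes that of $S_jH_j$. At $C_j$, the first arc of $C_jM_j$ precedes that of $C_jM_{j-1}$.

The **state** is the set of switches which are on. The following states are called **admissible**:

- $\mathrm I_j$ ($2\le j\le k$): either $\{\alpha_{j-1},\beta_{j-1}\}$ or $\{\gamma_{j-1}\}$, together with any switches $\beta_i$, $i<j-1$.
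- $\mathrm{II}_j$ ($1\le j<k$): $\{\beta_j\}$, together with any switches $\beta_i$, $i<j$.
- $\mathrm{III}$: $\{\alpha_k,\beta_k\}$, together with any switches $\beta_i$, $i<k$.

**Lemma 6.1.** *Suppose that the state is admissible, that all arcs of capacity $U$ are thick, and that no feedback arc carries flow. Then, the next augmentation has capacity one and uses no feedback arc. It changes exactly the following switches:*

(a) *In state $\mathrm I_j$, it turns off whichever of $\alpha_{j-1},\gamma_{j-1}$ is on, and turns on $\alpha_j$ and $\beta_j$.*

(b) *In state $\mathrm{II}_j$, it turns off $\beta_j$ and turns on $\gamma_j$.*

(c) *In state $\mathrm{III}$, it turns off $\alpha_k$ and $\beta_k$.*

*Proof.* In an admissible state, no skeleton path contains two switches. Every junction can be reached with gain $0$, and no valve has positive gain. So $0\le\lambda\le4K+1$. More precisely:

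- $\lambda(S_i)=0$.
- $\lambda(H_i)$ is $4K+1$ if $\alpha_{i-1}$ is on, $2K$ if $\gamma_{i-1}$ is on, and $0$ otherwise.
- $\lambda(A_i)=\lambda(H_i)$.
- $\lambda(B_i)=\lambda(C_i)$, and this value is $2K$ if $\beta_i$ is on and $\lambda(H_i)$ otherwise.

Condition (4) says that $\lambda(Y)-\lambda(X)\le\nu(Y)-\nu(X)$. This is clear if the right-hand side is at least $4K+1$. For $H_iA_i$, $A_iB_i$, $B_iC_i$ and $\beta_i$, it follows directly from the list. For $\gamma_i$, we need $\lambda(H_{i+1})-\lambda(C_i)\le2K+1$, which holds because $\beta_i$ is on whenever $\alpha_i$ is.

So Lemma 5.1 applies. A path of cost at most two can traverse only tight links and, backward, switches which are off. We call these traversals *cheap*. In each case below, $P$ contains exactly one switch, so (H2) holds. We shall exhibit a unique partner of minimum cost and apply Lemma 4.1.

A skeleton path from $S_1$ to one of the junctions $M_r$ has gain at most $0$ if it contains no switch. If it contains $\beta_i$, its gain is

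$$K+\delta i\in[1,\,2K-1].\tag{5}$$

We write $\mathbf S_j$ for the path $s,S_1,\dots,S_j$, and $\mathbf M_j$ for $M_j,\dots,M_{k+1}$ followed by the tail.

*State $\mathrm I_j$.* Put $g=\lambda(H_j)\ge2K$. A skeleton path to a junction $M_r$ has gain at most $g$, and gain $g$ requires the valve $H_jM_j$. This follows from (5) and from the negative gains of the valves leaving $C_j$. So the only tight link into $M_j$ is $H_jM_j$, and the only tight link into $M_r$, $r>j$, is $M_{r-1}M_r$. Thus, $P$ enters $H_j$ by the switch which is on and continues with $\mathbf M_j$. We have $q=H_j$.

Trace a partner of cost at most two backward from $\omega$. It agrees with $P$ back to $H_j$. Apart from the switch on $P$, the only cheap way into $H_j$ is the reverse of $\beta_j$, at cost one. The only cheap way into $B_j$ is $A_jB_j$. Since $H_j$ cannot be repeated, $A_j$ must be entered by the reverse of $\alpha_j$, again at cost one. The rest must be the tree path to $H_{j+1}$. Hence,

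$$Q=(\mathbf S_{j+1},H_{j+1},A_j,B_j,H_j,\mathbf M_j).$$

This partner does have cost two, since each of its valves is the only tight link into its end. This proves (a).

*A claim for the other states.* Consider state $\mathrm{II}_j$, or state $\mathrm{III}$ with $j=k$. We claim that the tree path to $M_j$ is $(\mathbf S_j,H_j,B_j,C_j,M_j)$. We also claim that a path from $s$ to $M_j$ of cost at most one either contains $\beta_j$, or ends with the reverse of $\gamma_j$ followed by $C_jM_j$.

If $\delta=1$ or $j=1$, then $C_jM_j$ is the only tight link into $M_j$, by (5). Otherwise, $M_{j-1}M_j$ is tight as well, and there is no further tight link into $M_j$. In this case, recall that breadth first search selects the shortest path which is lexicographically first with respect to the incidence lists. By (O), the tree paths to $M_j$ and to $M_{j-1}$ both contain $\beta_j$, and they end with $C_jM_j$ and $C_jM_{j-1}$, respectively. A path of cost at most one which ends with $M_{j-1}M_j$ pays for this link. It therefore begins with the tree path to $M_{j-1}$ and contains $\beta_j$.

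Finally, the only cheap ways into $C_j$ are $B_jC_j$ and the reverse of $\gamma_j$, and the only cheap way into $B_j$ is $\beta_j$. The claim follows.

*State $\mathrm{II}_j$.* For $r>j$, the only tight link into $M_r$ is $M_{r-1}M_r$. By the claim, $P=(\mathbf S_j,H_j,B_j,C_j,\mathbf M_j)$ and $q=B_j$. Again by the claim, the only partner of cost at most one is

$$Q=(\mathbf S_{j+1},H_{j+1},C_j,\mathbf M_j).$$

This proves (b).

*State $\mathrm{III}$.* The paths

$$P_\alpha=(\mathbf S_k,H_k,A_k,H_{k+1},\mathbf M_{k+1}),\qquad P_\beta=(\mathbf S_k,H_k,B_k,C_k,\mathbf M_k)$$

both reach $M_{k+1}$ with the maximum gain $2K-1$. They are tree paths up to $H_{k+1}$ and $M_k$, respectively. So one of them is $P$, and the other is a partner of cost one.

The only cheap way into $H_{k+1}$ is $\alpha_k$. Since there is no switch $\gamma_k$, every path of cost at most one to $M_k$ contains $\beta_k$. So a partner of cost at most one must enter $M_{k+1}$ by the link which is not on $P$, and must follow the tree before that. Hence, $\{P,Q\}=\{P_\alpha,P_\beta\}$, which proves (c). ■

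**Theorem 6.2.** *Let $\delta=1$, or let $\delta=0$ and assume (O). Started with the zero flow on $N(D(k,\delta))$, the algorithm performs at least $2^{k+1}-3$ augmentations.*

*Proof.* Suppose first that the arcs of capacity $U$ stay thick. Consider a state consisting of $\alpha_j$, $\beta_j$ and some switches $\beta_i$, $i<j$. We show, by downward induction on $j$, that after

$$n_j=2^{k-j+2}-3$$

augmentations all switches with index at least $j$ are off and the others are unchanged. For $j=k$, this is Lemma 6.1(c). For $j<k$, the algorithm proceeds as follows:

1. One augmentation turns off $\alpha_j$ and turns on $\alpha_{j+1},\beta_{j+1}$.
2. After $n_{j+1}$ augmentations, all switches with index greater than $j$ are off.
3. One augmentation turns off $\beta_j$ and turns on $\gamma_j$.
4. One augmentation turns off $\gamma_j$ and turns on $\alpha_{j+1},\beta_{j+1}$.
5. After $n_{j+1}$ further augmentations, all switches with index at least $j$ are off.

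The total is $2n_{j+1}+3=n_j$, and $n_1=2^{k+1}-3$.

Each of these augmentations changes the flow on an arc by at most two. Since $U-2n_1=6$, the arcs of capacity $U$ do stay thick. ■

For $\delta=1$, the network has $O(k^2)$ nodes and arcs. This proves Theorem 1.3.

Table II shows the five augmentations counted for $k=2$. In steps 2 and 5, the roles of $P$ and $Q$ may be exchanged.

**TABLE II. The counter for $k=2$**

| Step | State | Junctions of $P$ | Junctions of $Q$ |
|---|---|---|---|
| 1 | $\alpha_1,\beta_1$ | $S_1H_1A_1H_2M_2M_3$ | $S_1S_2S_3H_3A_2B_2H_2M_2M_3$ |
| 2 | $\beta_1,\alpha_2,\beta_2$ | $S_1S_2H_2A_2H_3M_3$ | $S_1S_2H_2B_2C_2M_2M_3$ |
| 3 | $\beta_1$ | $S_1H_1B_1C_1M_1M_2M_3$ | $S_1S_2H_2C_1M_1M_2M_3$ |
| 4 | $\gamma_1$ | $S_1H_1A_1B_1C_1H_2M_2M_3$ | $S_1S_2S_3H_3A_2B_2H_2M_2M_3$ |
| 5 | $\alpha_2,\beta_2$ | $S_1S_2H_2A_2H_3M_3$ | $S_1S_2H_2B_2C_2M_2M_3$ |

**Corollary 6.3.** *For $\delta=0$, each path counted in Theorem 6.2 has at most $192$ arcs more than a shortest residual $st$-path.*

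*Proof.* Every residual $st$-path crosses a bridge arc and has length at least $2|P|+3$. The augmenting path has length $|P|+|Q|+3$. In state $\mathrm I_j$, we have $|Q|-|P|=12(L+2K+2+g)\le192$. The difference is $12(L-1)=72$ in state $\mathrm{II}_j$, and $0$ in state $\mathrm{III}$. ■

## 7. CAPACITATED MATCHING PROBLEMS

Let $G$ be a graph with edge capacities $cap$ and degree bounds $b$. A **$b$-matching** assigns to every edge $e$ an integer $x(e)$ with $0\le x(e)\le cap(e)$, such that the sum at each vertex $v$ is at most $b(v)$.

The associated balanced network has arcs $sv$ and $v't$ of capacity $b(v)$ for every vertex $v$. It has arcs $vw'$ and $wv'$ of capacity $cap(vw)$ for every edge $vw$. Its balanced flows correspond to the $b$-matchings [4, 7]. We now choose $G$ so that the algorithm sets up the counter by itself.

*Proof of Theorem 1.2.* Let $D=D(k,0)$. All links have an even number of arcs on their main path, and a feedback arc goes back an odd number of positions. So $D-s$ is bipartite. Call the class containing the junctions *even* and the other class *odd*. Then, $\omega$ is odd, and $u_1,u_2$ are even.

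Let $G$ be the underlying graph of $D-s$, with the same capacities, together with an edge $u_1u_2$ of capacity $U$. This graph is simple, has $O(k)$ vertices and bounded degree, and is bipartite without $u_1u_2$.

Put $x_0(e)=cap(e)$ if $e$ is directed from an odd to an even vertex in $D$, and $x_0(e)=0$ otherwise. Let $b(v)$ be the sum of $x_0$ at $v$ for $v\ne S_1$, and put $b(S_1)=U$. Note that $x_0$ vanishes at $S_1$.

Identify an even vertex $v$ of $D$ with the network node $v$, and an odd vertex $w$ with the node $w'$. The residual network of $x_0$ then becomes $N(D)$, with additional arcs which enter $s$ or leave $t$. These arcs have no effect on a search before $t$ is labeled. So Theorem 6.2 and Corollary 6.3 apply once $x_0$ is reached, provided that (O) holds.

Order the list of $s$ so that the arcs $sw$ with $w$ odd come first. At each such node $w$, put first the arcs $wv'$ for which $wv$ is an arc of $D$. This is compatible with (O), which concerns junctions only.

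Suppose that the current matching satisfies $x\le x_0$ and $x\ne x_0$. The first node expanded after $s$ is an odd vertex $w$ whose degree bound is not reached. Its first residual arc is some $wv'$ with $x(wv)<x_0(wv)$. The bound at $v$ is not reached either, so $v$ has been labeled from $s$. The search shrinks at $wv'$ and returns $(s,w,v',t)$.

Both $sw$ and $v't$ have residual capacity at least $x_0(wv)-x(wv)$. So the augmentation raises $x(wv)$ to $x_0(wv)=cap(wv)$ and changes no other edge. Starting with $x=0$, the algorithm therefore reaches $x_0$, and at least $2^{k+1}-3$ augmentations follow. ■

## SUMMARY

The breadth first BNS bounds the number of augmentations in terms of $n$ alone, but the worst case is $2^{\Theta(n)}$. Exponential behavior already occurs when all odd cycles of the graph share one edge, and when the augmenting paths are within an additive constant of the minimum length. For large capacities, a polynomial guarantee thus requires a change to the algorithm, such as shortest valid paths [6, 7] or a start from a rounded ordinary maximum flow, as in Anstee's method [1].

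We have not optimized the constants in the exponents. We also do not know whether the bound $2^{\Omega(\sqrt n)}$ of Theorem 1.3, which holds for all incidence lists simultaneously, can be raised to $2^{\Omega(n)}$.
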